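# Enclosure of Controllable Linear Systems Across Time Domains: Discrete-time Models That Preserve Output Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct discrete-time models that can replace a controllable continuous-time linear system when the specification bounds finitely many linear outputs. For every sufficiently small sampling time $\tau$, we give a linear model, of dimension bounded independently of $\tau$, such that each bounded trajectory of either system is matched by a trajectory of the other. Output bounds that hold at all times are preserved exactly. A bound that holds on a window of radius $\theta$ is violated at the center of the window by at most $Ce^{-c\theta/\tau}$ times the range of that output. We then characterize, by an algebraic condition on the transfer matrix, the systems for which the matching can be linear. They include all single-input systems. For these systems, below a Nyquist-type limit on $\tau$, pole-zero matching gives no violation at all once the window covers a fixed number of samples. Consequently, for such systems started at rest, discrete-time synthesis for negation-free signal temporal logic is sound and complete up to a time margin proportional to $\tau$, with no margin in space.

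## I. Introduction

Controllers for safety-critical systems are commonly planned on a discrete-time model and executed on a continuous-time plant. This can fail in two ways. A valid plan may have no valid execution, in which case the model is not *sound*. The plant may also be able to meet a specification for which no plan exists, in which case the model is not *complete*.

The usual remedy is to tighten each constraint by a margin that is polynomial in the sampling time and grows with the speed of the trajectories. Such a margin excludes equality constraints, as well as any task that can only be performed on the boundary of the safe set.

Pirastehzad and Besselink [1] ask for a comparison across time domains that is not tied to a particular specification. Their notion of *system interpolation* makes the plant pass through the planned samples along piecewise polynomials, and they bound the violation between samples. They leave continuous-time guarantees for discrete-time temporal logic synthesis as future work.

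This paper obtains such guarantees, together with their converse. We drop the requirement that the plant pass through the samples. Instead, each output must stay within the range of its own nearby samples. The resulting models depend on the outputs, but not on the thresholds, deadlines, or logical structure of the specification.

### A. Related Works

The inter-sample bound of [1, Theorem 4] is proportional to the sampling time and to the size of the state derivative. The robust sampling results of [2] likewise require a margin in space. Barrier functions [3] give sufficient conditions for continuous-time satisfaction. The logical correspondences in [4], [5] assume that predicates do not change too quickly between samples.

For time-invariant convex constraints, invariance under the forward Euler model implies continuous-time invariance [6], and [7] studies the opposite direction. These results concern invariant sets and do not preserve timing.

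The closest work comes from spline theory. The convex hull property of B-splines yields sound trajectory planners [8]. For integrator chains with separate bounds on each derivative, both directions of our Theorem 1 reduce to classical facts about B-splines and divided differences [9]. Our Lemma 2 is the known factorization of exponential B-splines [10], and pole-zero matching is a textbook discretization rule [11]. We also use polynomial representations of behaviors [12], [13], the maximal-volume choice of a basis [14], and a time margin in the spirit of [15].

We know of no earlier model for general controllable systems and outputs that preserves output bounds in both directions while keeping track of time, nor of an earlier characterization of when this can be done linearly.

### B. Contributions

All results concern controllable systems with finitely many linear outputs.

First, we identify the class of *separable* systems, which contains all single-input systems. Below a Nyquist-type limit on the sampling time, a separable system is exactly equivalent to its matched pole-zero model through linear averaging filters (Theorem 1).

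Second, we prove that separability is necessary for linearity, even if a constant relative error below $1/4$ is allowed and the model has arbitrary dimension (Theorem 2).

Third, we overcome this obstruction by a nonlinear construction. For small sampling times, every controllable system has a linear discrete-time model that preserves global output bounds exactly, and timed bounds up to an exponentially small error, on bounded trajectories (Theorem 3).

Fourth, we deduce soundness and completeness, with explicit margins, for negation-free temporal logic synthesis from rest (Theorem 4).

Section II states the problem and Section III collects the tools. Sections IV and V treat separable and general systems. Section VI addresses synthesis, Section VII gives examples, and Section VIII concludes.

### C. Notation

*Matrices.* For a rational matrix $M(s)$, $\operatorname{Im}M$ is its column space over $\mathbb R(s)$, and $M_J$ consists of its rows indexed by $J$. We write $\iota=\sqrt{-1}$.

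*Signals.* Signals are defined on all of $\mathbb R$. We write $\mathcal C^\infty$ for the smooth signals of the appropriate dimension, and $\|y\|_\infty=\sup_{j,t}|y_j(t)|$. The operator $\partial$ is differentiation, and $(\sigma f)(t)=f(t+\tau)$. A sequence $f(i)$, $i\in\mathbb Z$, is identified with the staircase signal $t\mapsto f(\lfloor t/\tau\rfloor)$.

## II. Problem Statement

Consider
$$\Sigma_c:\quad \dot x_c=A_cx_c+B_cu_c,\qquad y_c=C_cx_c+D_cu_c,\tag{1}$$
where $x_c\in\mathbb R^n$, $y_c\in\mathbb R^p$, and $(A_c,B_c)$ is controllable. The components of $y_c$ are the linear expressions in state and input that a specification may bound. Let $G(s)$ be the transfer matrix and $r\ge1$ its rank. We denote by $\mathcal B_c$ the set of outputs generated on $\mathbb R$ by locally bounded measurable inputs, and call them *trajectories*.

We compare (1) with
$$\Sigma_d:\quad x_d(i+1)=A_dx_d(i)+B_du_d(i),\qquad y_d(i)=C_dx_d(i)+D_du_d(i),\tag{2}$$
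where $y_d\in\mathbb R^p$ and the other dimensions are arbitrary. Its set of trajectories on $\mathbb Z$ is $\mathcal B_d$. Any polynomial matrix $M_d(z)$ of degree $\nu$ defines such a system, whose trajectories are the sequences $M_d(\sigma)f$. The state is $(f(i),\dots,f(i+\nu-1))$ and the input is $f(i+\nu)$.

For a signal $y$, let $\mathcal R_j(t,\theta)$ be the smallest closed interval containing $y_j([t-\theta,t+\theta])$. Let $\mathcal R_j$ be the smallest closed interval containing $y_j(\mathbb R)$.

**Definition 1.** A signal $y'$ is *$\theta$-enclosed* by $y$, written $y'\sqsubseteq_\theta y$, if $y'_j(t)\in\mathcal R_j(t,\theta)$ for all $j,t$. For bounded $y$ and $\varepsilon\in[0,1]$, we write $y'\sqsubseteq_{\theta,\varepsilon}y$ if
$$y'_j(t)\in(1-\varepsilon)\mathcal R_j(t,\theta)+\varepsilon\mathcal R_j\quad\text{for all }j,t.\tag{3}$$

For every $\varepsilon$, (3) implies $y'_j(t)\in\mathcal R_j$, so global bounds are never violated. It also places $y'_j(t)$ within $\varepsilon$ times the length of $\mathcal R_j$ from the local range. Composing $\sqsubseteq_{\theta,\varepsilon}$ with $\sqsubseteq_{\theta'}$, in either order, gives $\sqsubseteq_{\theta+\theta',\varepsilon}$.

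**Definition 2.** The systems $\Sigma_c$ and $\Sigma_d$ are *$(\theta,\varepsilon)$-equivalent* if, for each bounded trajectory $y$ of either system, the other has a trajectory $y'\sqsubseteq_{\theta,\varepsilon}y$. They are *exactly $\theta$-equivalent* if this holds with $\sqsubseteq_\theta$ for all trajectories, bounded or not. A choice of $y'$ for each $y$ is an *execution map* when $y\in\mathcal B_d$, and a *sampling map* when $y\in\mathcal B_c$.

Our goal is to find equivalent models. The zero-order hold model does not always qualify.

**Example 1.** Let $\dot x_1=x_2+u_2$ and $\dot x_2=u_1$, with $y_1=x_1$ and $y_2=x_2+u_2$. Under zero-order hold,
$$y_1(i+1)=y_1(i)+\tau y_2(i)+\tfrac12\tau^2u_1(i).$$
This model has a trajectory in which $y_2\equiv0$ and $y_1$ is a unit step. An enclosed continuous-time trajectory has $\dot y'_1=y'_2\equiv0$. Hence (3) fails for every $\theta$ and every $\varepsilon<1/2$. $\triangle$

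## III. Polynomial Representations and Filters

By the Smith form, there is a unimodular polynomial matrix $[M\ M']$ such that $M$ has $r$ columns and $\operatorname{Im}M=\operatorname{Im}G$. Splitting its inverse into row blocks $L$ and $R$ gives
$$LM=I,\qquad RM=0,\qquad ML+M'R=I.$$
For any linear operator $X$ on smooth scalar signals, we may therefore define
$$\mathcal B(X)=M(X)\mathcal C^\infty=\{y\in\mathcal C^\infty\mid R(X)y=0\}.\tag{4}$$
A set $J$ of $r$ output indices is a *basis* if $\det M_J\not\equiv0$.

A *filter* on $[0,b]$ is an operator $(Ff)(t)=\int f(t+t')\,d\mu(t')$, where $\mu$ is a finite signed measure on $[0,b]$. Its *symbol* is $\hat F(s)=\int e^{st'}d\mu(t')$, and the symbol of $\partial$ is $s$. Filters commute with each other and with $\partial$, and a polynomial in these operators is determined by its symbol. We will use the division formula
$$\frac{\hat F(s)-\hat F(\alpha)}{s-\alpha}=\int_0^b e^{st}\Big(\int_{(t,b]}e^{\alpha(t'-t)}d\mu(t')\Big)dt.\tag{5}$$

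If $\mu$ is a probability measure, $F$ is an *averaging filter*, and $Fy\sqsubseteq_b y$. We fix a smooth probability density supported in $[0,1]$. Rescaled to $[0,\tau]$, it defines an averaging filter $\kappa$. If $y$ is bounded, all derivatives of $\kappa y$ are bounded.

**Lemma 1.** *If $M_0$ is polynomial and $\operatorname{Im}M_0=\operatorname{Im}G$, then $\mathcal B(\partial)=M_0(\partial)\mathcal C^\infty$. Moreover, $\kappa\mathcal B_c\subset\mathcal B(\partial)\subset\mathcal B_c$. If $y\in\mathcal B(\partial)$ vanishes on $(-\infty,t_0)$, it is generated by a smooth state and input that vanish there.*

*Proof.* Since $RM_0=0$, we have $M_0=MH$, where $H=LM_0$ has full row rank. This gives one inclusion. Choose a polynomial matrix $H'$ and a polynomial $h_0\ne0$ with $HH'=h_0I$. Given $y\in\mathcal B(\partial)$, solve $h_0(\partial)g=L(\partial)y$ with zero initial data at $t_0$. Then $f=H'(\partial)g$ satisfies $M_0(\partial)f=y$, and $f$ vanishes before $t_0$ if $y$ does.

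By controllability, the smooth state-input solutions of (1) are exactly the signals $K_0(\partial)f$, for a polynomial matrix $K_0$ whose columns span the kernel of $[sI-A_c\ \ {-B_c}]$ [12, Section 6.6]. Apply the first part to $M_0=[C_c\ D_c]K_0$, and note that $\kappa$ maps solutions of (1) to smooth solutions. $\blacksquare$

For a monic real polynomial $a$ with roots $\alpha_1,\dots,\alpha_N$ whose imaginary parts satisfy $\tau|\Im\alpha_l|\le\pi$, define the *matched polynomial*
$$a^\tau(z)=\prod_{l=1}^N\frac{z-e^{\alpha_l\tau}}{\int_0^\tau e^{\alpha_lt}dt}.$$
The condition on the roots ensures that no denominator vanishes.

**Lemma 2.** *There is an averaging filter $\beta_a$ on $[0,N\tau]$ with $a^\tau(\sigma)=\beta_a\,a(\partial)$. These filters satisfy $\beta_{aa'}=\beta_a\beta_{a'}$.*

*Proof.* The function $(e^{s\tau}-e^{\alpha\tau})/(s-\alpha)$ is the symbol of the density $e^{\alpha(\tau-t)}$ on $[0,\tau]$, whose mass is $\int_0^\tau e^{\alpha t}dt$. Let $\beta_a$ correspond to the convolution of the normalized densities. Only its positivity needs checking. A real root contributes a positive density. A pair $\xi\pm\iota\omega$ with $\omega>0$ contributes a positive multiple of
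$$e^{-\xi t}\sin\big(\omega\min\{t,2\tau-t\}\big),\qquad 0\le t\le2\tau,$$
which is nonnegative because $\omega\tau\le\pi$. $\blacksquare$

## IV. Exact Equivalence

**Definition 3.** The system $\Sigma_c$ is *separable* if there are monic real polynomials $a_1,\dots,a_p$ and a constant real matrix $V$ such that
$$\operatorname{Im}G=\operatorname{Im}\big(\operatorname{diag}(a_1,\dots,a_p)V\big).\tag{6}$$

This property has a finite test. Fix a basis $J$ and put $\Gamma=MM_J^{-1}$, with columns indexed by $J$. Form the bipartite graph that joins $j\notin J$ to $k\in J$ whenever $\Gamma_{jk}\not\equiv0$. A *cycle product* is obtained by alternately multiplying and dividing the entries of $\Gamma$ along a cycle. It is unchanged by any scaling $\Gamma_{jk}\mapsto\Lambda_j\Gamma_{jk}/\Lambda_k$.

**Proposition 1.** *$\Sigma_c$ is separable if and only if every cycle product is constant. In particular, it is separable if $r=1$ or $r\ge p-1$.*

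*Proof.* Under (6), $\Gamma$ is a scaling of a constant matrix, so its cycle products are constant.

Conversely, choose a spanning forest and nonzero rational functions $a_j$ with $\Gamma_{jk}=a_j/a_k$ on its edges. Put $V_{jk}=a_k\Gamma_{jk}/a_j$. On each remaining edge, $V_{jk}$ is the product of the cycle that this edge closes. All other entries are $0$ or $1$. Thus $V$ is constant and (6) holds. Multiply the $a_j$ by a common denominator and absorb their leading coefficients into $V$.

If $r=1$ or $r\ge p-1$, the graph has no cycles. $\blacksquare$

For a separable system, the *matched model* is defined by
$$M_d(z)=\operatorname{diag}\big(a_1^\tau(z),\dots,a_p^\tau(z)\big)V.\tag{7}$$

**Theorem 1.** *Let $\Sigma_c$ be separable. Let $a$ be the monic least common multiple of $a_1,\dots,a_p$, and let $N=\deg a$. If $\tau|\Im\alpha|\le\pi$ for every root $\alpha$ of $a$, then $\Sigma_c$ and the matched model are exactly $(N+1)\tau$-equivalent, with the linear execution and sampling maps*
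$$y_{c,j}=\beta_{a/a_j}\kappa\,y_{d,j},\qquad y_{d,j}(i)=(\beta_{a_j}\kappa\,y_{c,j})(i\tau).\tag{8}$$

*Proof.* Let $y_d=M_d(\sigma)f_d$ and put $f=\beta_a\kappa f_d$. By Lemma 1, $y_c=\operatorname{diag}(a_j(\partial))Vf$ belongs to $\mathcal B_c$. Lemma 2 gives
$$y_{c,j}=\beta_{a/a_j}\,a_j^\tau(\sigma)\,\kappa\,(Vf_d)_j=\beta_{a/a_j}\kappa\,y_{d,j}.$$
At time $t$, this is an average of $y_{d,j}$ over $[t,t+(N+1)\tau]$.

Conversely, let $y_c\in\mathcal B_c$. By Lemma 1, $\kappa y_c=\operatorname{diag}(a_j(\partial))Vf$ for some smooth $f$. Put $f_d(i)=f(i\tau)$ and $y_d=M_d(\sigma)f_d$. Lemma 2 gives the second formula in (8). Hence $y_{d,j}(i)$ is an average of $y_{c,j}$ over $[i\tau,(i+N+1)\tau]$. This interval lies within distance $(N+1)\tau$ of every $t\in[i\tau,(i+1)\tau)$. $\blacksquare$

For a single-input system, we may take $a_j$ to be the monic numerator of $G_j$ over $\det(sI-A_c)$, with $a_j=1$ if $G_j=0$. The model then has at most $n$ states, and $N\le pn$. If the input is one of the outputs, (7) is pole-zero matching applied to each transfer function.

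We next show that no other system admits a linear construction, even an approximate one.

**Theorem 2.** *The following statements are equivalent.*

1. *$\Sigma_c$ is separable.*
2. *For every sufficiently small $\tau$, $\Sigma_c$ is exactly $\theta$-equivalent to some system (2), for some $\theta$, with linear execution and sampling maps.*
3. *For some $\tau$, $\theta$, and $\varepsilon<1/4$, $\Sigma_c$ is $(\theta,\varepsilon)$-equivalent to some system (2), with at least one of the two maps linear.*

*Proof.* Theorem 1 gives 1⇒2, and 2⇒3 is immediate. Assume statement 3. By the elimination theorem [13], there is a polynomial matrix $R_d$ such that $\mathcal B_d$ consists of the sequences with $R_d(\sigma)y=0$. Take any $\omega>0$ so small that
$$\delta:=2\varepsilon+\omega(\theta+2\tau)<\tfrac12,$$
and consider the complex spaces $\mathcal V_c=\ker R(\iota\omega)$ and $\mathcal V_d=\ker R_d(e^{\iota\omega\tau})$.

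Let $v$ belong to one of these spaces. Then $\Re(ve^{\iota\omega t})$, or its sequence of samples, is a bounded trajectory of the corresponding system. Let $y'$ be the assigned trajectory of the other system, followed by $\kappa$ if that system is $\Sigma_c$. Enclosure gives
$$|y'_j(t)-\Re(v_je^{\iota\omega t})|\le\delta|v_j|.$$
Let $v'$ be a subsequential limit, as $\ell\to\infty$, of the mean of $2y'(t)e^{-\iota\omega t}$ over $[0,\ell\tau]$. In discrete time, take the mean over the sampling instants. Integration by parts, or a shift of the summation index, shows that $v'$ lies in the other space, because the boundary terms are bounded. Since $e^{-2\iota\omega t}$ has mean zero in both cases,
$$|v'_j-v_j|\le2\delta|v_j|.\tag{9}$$
Thus $v$ and $v'$ have the same support. The dimension of a subspace is the least size of an index set that meets the support of each of its nonzero vectors. Hence $\dim\mathcal V_d=\dim\mathcal V_c=r$.

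Now use the direction in which the map is linear. Choosing one subsequence for a real basis makes $v\mapsto v'$ real-linear. The map $Tv=\frac12\big(v'-\iota(\iota v)'\big)$ is then complex-linear and also satisfies (9). The functional $(Tv)_j$ vanishes exactly when $v_j$ does, so it is a nonzero multiple of $v_j$. As the dimensions agree, $\mathcal V_d=\Lambda\mathcal V_c$ for an invertible diagonal matrix $\Lambda$ depending on $\omega$.

Let $\Gamma^d(z)$ be the rational basis of $\ker R_d(z)$ normalized by $\Gamma^d_J=I$, which exists by the preceding equality. For all but finitely many of our $\omega$,
$$\Gamma^d_{jk}(e^{\iota\omega\tau})=\Lambda_j\Gamma_{jk}(\iota\omega)/\Lambda_k.$$
Corresponding cycle products therefore satisfy $\zeta(s)=\zeta^d(e^{s\tau})$ at these points $s=\iota\omega$, and hence identically. The rational function $\zeta$ thus has period $2\pi\iota/\tau$ and is constant. Proposition 1 gives statement 1. $\blacksquare$

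## V. Discretization of Arbitrary Controllable Systems

For a nonseparable system, Theorem 2 forces both maps to be nonlinear. Our construction first smooths the trajectory, which moves each output into its range by an amount proportional to its own local oscillation. It then assigns the discretization error to outputs that have enough room to absorb it. The choice of these outputs varies with time and with the trajectory.

Let $\Pi$ be the monic least common multiple of the polynomials $\det M_J$ over all bases $J$, and let $d=\deg\Pi$. Assume that
$$\tau|\alpha|\le\tfrac12\quad\text{for every root }\alpha\text{ of }\Pi.\tag{10}$$
Let $\psi$ be the polynomial of degree at most $3d$ that interpolates $\tau^{-1}\log z$ at the points $e^{\alpha\tau}$, where $\alpha$ runs through the roots of $s\Pi(s)^3$ with multiplicity. By conjugate symmetry, $\psi$ is real. Our model is
$$M_d(z)=M(\psi(z)).\tag{11}$$
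It has at most $3dr\deg M$ states. We write $\Psi=\psi(\sigma)$.

In the lemmas and proofs of this section, we rescale time so that $\tau=1$. This replaces $M(s)$ by $M(s/\tau)$ and $\psi$ by $\tau\psi$, and places the roots of $\Pi$ in the disk $|s|\le1/2$. A constant is called *uniform* if it depends only on $p$ and $d$. A filter is uniform if its support and total variation have uniform bounds. Throughout, $(X,Y)$ is either $(\partial,\Psi)$ or $(\Psi,\partial)$.

**Lemma 3.** *The filter $\Psi$ is uniform, and there are uniform filters $U,F$ with $\hat U(0)=1$ and*
$$U^2(Y-X)=\Pi(Y)^2\,\Pi(X)\,F\,\partial.\tag{12}$$

*Proof.* The interpolation nodes satisfy $|z-1|\le e^{1/2}-1<2/3$. Cauchy's formula on $|z-1|=3/4$ bounds the divided differences of $\log z$ at these nodes. Newton's interpolation formula then shows that $\Psi$ is uniform.

By (5), dividing a symbol by $s-\alpha$ at one of its zeros $|\alpha|\le1/2$ preserves uniformity. Complex measures may occur in intermediate steps, but the quotients below are real. The function $\psi(e^s)-s$ is divisible by $s\Pi(s)^3$. Dividing $\psi(e^s)$ by $s$, subtracting $1$, and dividing by $\Pi^3$ gives a uniform filter $E$ with
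$$\Psi-\partial=\Pi(\partial)^3E\,\partial.$$
The difference $\Pi(\psi(e^s))-\Pi(s)$ is also divisible by $s\Pi(s)^3$. Hence $\hat U(s)=\Pi(\psi(e^s))/\Pi(s)$ defines a uniform filter with $\hat U(0)=1$. Now (12) holds with $F=E$ if $Y=\Psi$, and with $F=-UE$ if $Y=\partial$. $\blacksquare$

For each basis $J$, define a $p\times p$ polynomial matrix by $P^Jv=\Pi MM_J^{-1}v_J$. Then
$$RP^J=0,\qquad P^JM=\Pi M.\tag{13}$$
Let $c_J$ be the absolute value of the leading coefficient of $\det M_J$. If $k\in J$ and $J'=(J\setminus\{k\})\cup\{j\}$ is a basis, put $\lambda^J_{jk}=c_{J'}/c_J$. Otherwise put $\lambda^J_{jk}=0$. By Cramer's rule, $P^J_{jk}$ equals $\pm\lambda^J_{jk}$ times a monic polynomial of degree at most $2d$ with roots in $|s|\le1/2$. Define also the polynomial matrix
$$Q^J(\xi,\eta)=\frac{P^J(\xi)\Pi(\eta)-P^J(\eta)\Pi(\xi)}{\xi-\eta}.$$
The coefficients of $P^J_{jk}$ and $Q^J_{jk}$ are bounded by a uniform constant times $\lambda^J_{jk}$.

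**Lemma 4.** *For every nonnegative $w\in\mathbb R^p$, there is a basis $J$ with $\lambda^J_{jk}w_k\le w_j$ for all $j,k$.*

*Proof.* For positive $w$, maximize $c_J/\prod_{k\in J}w_k$ and compare $J$ with $J'$. The general case follows by taking limits, since there are finitely many bases. $\blacksquare$

Each basis gives a linear way to correct a signal of one behavior into a signal of the other.

**Lemma 5.** *Let $y\in\mathcal B(X)$ and $g^J=F\,Q^J(Y,X)\,\partial y$. For all bases $J,J'$,*
$$U^2y+\Pi(Y)g^J\in\mathcal B(Y),\qquad g^J-g^{J'}\in\mathcal B(Y).$$

*Proof.* Since $RM=0$, the matrix $K(\xi,\eta)=R(\xi)M(\eta)/(\xi-\eta)$ is polynomial. By (13),
$$R(\xi)Q^J(\xi,\eta)M(\eta)=-\Pi(\xi)\Pi(\eta)K(\xi,\eta).$$
Writing $y=M(X)f$, we obtain
$$R(Y)g^J=-\Pi(Y)\Pi(X)F\partial\,K(Y,X)f.$$
The right-hand side does not depend on $J$, which proves the second claim. By (12),
$$R(Y)\Pi(Y)g^J=-U^2(Y-X)K(Y,X)f=-R(Y)U^2y,$$
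which proves the first. $\blacksquare$

We now join these corrections over time.

**Theorem 3.** *There are $c,C>0$, depending only on $p$ and $d$, with the following property. Suppose that (10) holds, and let $\Sigma_d$ be the model (11). For each bounded trajectory $y$ of either system, the other has a trajectory $y'$ such that*
$$y'\sqsubseteq_{\theta,\varepsilon(\theta)}y\quad\text{for all }\theta\ge0,\qquad\varepsilon(\theta)=\min\{1,Ce^{-c\theta/\tau}\}.$$

*Proof.* We first take $y\in\mathcal B(X)$, bounded together with all its derivatives, and construct $y'\in\mathcal B(Y)$.

*Step 1: Smoothing.* For $h\in(0,1]$, to be chosen later, consider the probability density $\phi(t)=h/(2\cosh^2ht)$. It satisfies $|(\log\phi)'|\le2$. For $l\ge1$, it also satisfies $|\partial^l\phi|\le C_lh\phi$, with $C_l$ independent of $h$. Put
$$\bar y=\phi*y\in\mathcal B(X),\qquad w_j(t)=\inf_{\gamma\in\mathbb R}\int\phi(t-t')\,|y_j(t')-\gamma|\,dt'.$$
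Since the derivatives of $\phi$ integrate to zero,
$$w_j(t')\le e^{2|t-t'|}w_j(t),\qquad|\partial^l\bar y_j(t)|\le C_lh\,w_j(t)\quad(l\ge1).\tag{14}$$

*Step 2: Local corrections.* For each $i\in\mathbb Z$, choose a basis $J_i$ by applying Lemma 4 to $w(i)$. Let $g^i=FQ^{J_i}(Y,X)\partial\bar y$. Every term in $g^i$ contains at least one derivative of $\bar y$. Thus (14) gives, for $l\ge0$ and $|t-i|\le b$,
$$|\partial^lg^i_j(t)|\le C_{l,b}\,h\sum_k\lambda^{J_i}_{jk}w_k(i)\le p\,C_{l,b}\,h\,w_j(i),\tag{15}$$
where $C_{l,b}$ depends only on $l,b,p,d$.

*Step 3: Joining the corrections.* Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\chi_i=\chi(\cdot-i)$, define
$$g=\sum_i(\chi_i-\chi_{i+1})g^i,\qquad e^i=\big(P^{J_i}(Y)-\Pi(Y)I\big)\big[\chi_i(g^i-g^{i-1})\big],$$
$$y'=U^2\bar y+\Pi(Y)g+\sum_ie^i.$$
At time $t$, the operator in the definition of $e^i$ uses only values and derivatives on $[t,t+6d^2]$. By (13) it annihilates $\mathcal B(Y)$, which contains $g^i-g^{i-1}$. Hence $e^i$ is supported in $[i-6d^2,i+1]$, and the sums are locally finite.

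Fix $i_0$. On $(i_0+1,\infty)$, we have $g=g^{i_0}+\sum_{i>i_0}\chi_i(g^i-g^{i-1})$, and $e^i=0$ for $i\le i_0$. On this half-line, therefore,
$$y'=\big(U^2\bar y+\Pi(Y)g^{i_0}\big)+\sum_{i>i_0}P^{J_i}(Y)\big[\chi_i(g^i-g^{i-1})\big].$$
By Lemma 5 and (13), $R(Y)$ annihilates each term. Since $R(Y)$ uses no past values and $i_0$ is arbitrary, $y'\in\mathcal B(Y)$.

*Step 4: Size of the correction.* The uniform filter $U^2$ has mass one. By (14), $|U^2\bar y_j-\bar y_j|$ is therefore at most a uniform constant times $hw_j$. By (14) and (15), the same holds for $|\Pi(Y)g_j|$. These two estimates also bound $|e^i_j|$ by a uniform constant times
$$h\Big(w_j(i)+\sum_k\lambda^{J_i}_{jk}w_k(i)\Big)\le(p+1)h\,w_j(i).$$
The supports of the $e^i$ have uniformly bounded length and overlap. Hence $|y'_j-\bar y_j|\le C_0hw_j$, with $C_0$ uniform and independent of $h$. Choose $h=\min\{1,1/(2C_0)\}$, so that
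$$|y'_j(t)-\bar y_j(t)|\le\tfrac12w_j(t).\tag{16}$$

*Step 5: Enclosure.* Fix $j$ and $t$. Let $\mu$ have density $\phi(t-\cdot)$, and let $S=\{t'\mid y_j(t')>\bar y_j(t)\}$. Then
$$m:=\int_S\big(y_j-\bar y_j(t)\big)d\mu=\tfrac12\int|y_j-\bar y_j(t)|\,d\mu\ge\tfrac12w_j(t).$$
For $q\in[-1,1]$, the measure $\big(1+q(\mathbf 1_S-\mu(S))\big)\mu$ is a probability measure bounded by $2\mu$. Under it, $y_j$ has mean $\bar y_j(t)+qm$. By (16), some $q$ makes this mean equal to $y'_j(t)$. The mass outside $[t-\theta,t+\theta]$ is at most $2(1-\tanh h\theta)\le4e^{-2h\theta}$. Thus (3) holds for all $\theta$, with $\varepsilon=\min\{1,4e^{-2h\theta}\}$.

*Step 6: The two directions.* For bounded $y_d\in\mathcal B_d$, apply the construction to $\kappa y_d\in\mathcal B(\Psi)$. The result lies in $\mathcal B(\partial)\subset\mathcal B_c$. For bounded $y_c\in\mathcal B_c$, apply it to $\kappa y_c\in\mathcal B(\partial)$. The result lies in $\mathcal B(\Psi)$, so its samples form a trajectory of (11). Filtering by $\kappa$ and sampling each enlarge the window by at most one. The theorem follows with $c=2h$ and $C=4e^4$. $\blacksquare$

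**Remark 1.** The constants do not depend on the horizon, the speed of the trajectory, or the scaling of the outputs. However, $d$ may be large, since $\Pi$ involves all maximal minors, and the proof does not give a practical value of $c$. $\triangle$

## VI. Enclosure for Control Synthesis

Let $\mathscr S$ be a signal temporal logic formula built without negation from predicates $y_j\ge\gamma$ and $y_j\le\gamma$. It may use conjunction, disjunction, and the timed operators *always*, *eventually*, and *until*, over closed intervals that may be unbounded.

We write $y\models_{\theta,\rho}\mathscr S$ if $y$ vanishes on $(-\infty,\theta)$ and satisfies $\mathscr S$ at time zero under the following reading of the predicates:

- $y_j\ge\gamma$ holds at $t$ if $y_j\ge\gamma+\rho$ throughout $[t-\theta,t+\theta]$;
- $y_j\le\gamma$ holds at $t$ if $y_j\le\gamma-\rho$ throughout $[t-\theta,t+\theta]$.

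Thus $\theta\ge0$ is a margin in time, $\rho\in\mathbb R$ is a margin in space, and $\models_{0,0}$ is ordinary satisfaction from rest. We write $\Sigma\models_\theta\mathscr S$ if some trajectory of $\Sigma$ satisfies $y\models_{\theta,0}\mathscr S$.

**Theorem 4.**

1. *Under the assumptions of Theorem 1, let $\Sigma_d$ be the matched model and $W=(N+1)\tau$. For every $\mathscr S$,*
$$\Sigma_c\models_{2W}\mathscr S\ \Longrightarrow\ \Sigma_d\models_W\mathscr S\ \Longrightarrow\ \Sigma_c\models_0\mathscr S.\tag{17}$$
2. *For every controllable $\Sigma_c$, there are $c_1,C_1,k>0$ with the following property. Let $\tau\le1$ satisfy (10), let $\Sigma_d$ be the model (11), and let $\delta\ge C_1\tau$. If a bounded trajectory of either system satisfies $y\models_{\theta+\delta,\rho}\mathscr S$, then a trajectory of the other satisfies $y'\models_{\theta,\rho-\epsilon}\mathscr S$, where*
$$\epsilon=C_1\tau^{-k}e^{-c_1\delta/\tau}\|y\|_\infty.$$

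*In both parts, the continuous-time trajectory obtained from a discrete-time one is generated from $x_c(0)=0$ by a smooth input.*

*Proof.* Suppose that $y'\sqsubseteq_Wy$. Whenever a predicate holds for $y$ with time margin $\theta+W$, it holds for $y'$ with time margin $\theta$. The same is true of the requirement to be at rest. All operators in $\mathscr S$ are monotone in their arguments, so $y\models_{\theta+W,0}\mathscr S$ implies $y'\models_{\theta,0}\mathscr S$. Theorem 1 now gives (17).

For the second part, let $y^1$ be given by Theorem 3, and put $\epsilon_1=2Ce^{-c\delta/(2\tau)}\|y\|_\infty$. Each $y^1_j(t)$ lies within $\epsilon_1$ of $\mathcal R_j(t,\delta/2)$. It remains to restore exact rest. Let $Y=\partial$ or $Y=\Psi$ according to the target system, and put $y^2=\kappa y^1\in\mathcal B(Y)$. Since $y$ vanishes before $\theta+\delta$, we have $|\partial^ly^2_j(t)|\le C_l\tau^{-l}\epsilon_1$ for $t<\theta+\delta/2-\tau$. With $t_1=\theta+\delta/4$, define
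$$y^3=M(Y)\big[\chi\big((\cdot-t_1)/\tau\big)\,L(Y)y^2\big]\in\mathcal B(Y).$$
In the original time scale, $\Psi$ is a filter on $[0,3d\tau]$ with total variation $O(1/\tau)$. Hence, when $\delta/\tau$ exceeds a constant, $y^3$ vanishes before $\theta$ and equals $y^2$ after $t_1+\tau$. Up to time $t_1+\tau$, both signals are $O(\tau^{-k}\epsilon_1)$, where $k$ depends only on the degrees of $M$ and $L$.

Take $y'=y^3$, sampled if the target is $\Sigma_d$. Each $y'_j(t)$ is then within $O(\tau^{-k}\epsilon_1)$ of $\mathcal R_j(t,\delta)$, and monotonicity applies as before. The final assertion follows from Lemma 1. $\blacksquare$

**Remark 2.** Suppose that the finite time bounds of $\mathscr S$ are multiples of $\tau$, and that the left argument of *until* must hold up to and including the release time. On a staircase signal, each subformula read with margin $W$ then has a constant truth value on each interval $[i\tau,(i+1)\tau)$. The middle statement of (17) is thus an ordinary discrete-time synthesis problem. For bounded horizons and outputs, it can be encoded by mixed-integer linear constraints as in [16]. $\triangle$

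**Remark 3.** Theorem 1 needs no strictly feasible trajectory. Consider, for example, transfers between two equilibria of a single-input system under polyhedral state and input constraints, with one output for each inequality. Enclosure preserves the constraints and both equilibrium outputs, and it lengthens a transfer by at most $2W$. Hence an admissible transfer of the outputs exists in one time domain exactly when it exists in the other, and the infimal durations differ by at most $2W$. $\triangle$

## VII. Examples

Consider the double-integrator robot of [1], with $\dot x=v$ and $\dot v=u$. We constrain $x$, $v$, $u$, and the look-ahead position $x+Tv$, where $T>0$. Then
$$G(s)=s^{-2}\,(1,\ s,\ s^2,\ 1+Ts)^\top,$$
so $a(s)=s^2(s+1/T)$ and $N=3$. All roots are real, so Theorem 1 applies for every $\tau$. The matched model is
$$x_d(i+1)=x_d(i)+\tau v_d(i),\qquad v_d(i+1)=v_d(i)+\tau u_d(i),$$
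with outputs
$$x_d,\qquad v_d,\qquad u_d,\qquad x_d+\frac{\tau}{1-e^{-\tau/T}}\,v_d.$$
Any plan from rest with a time margin of four samples has an execution with no violation. Such a plan exists whenever the robot can meet the specification with time margin $8\tau$.

Now let the robot move in the plane, with outputs $x_1$, $x_2$, $x_1+x_2$, and $x_1+Tv_2$. The rows of $M$ can be taken as $(1,0)$, $(0,1)$, $(1,1)$, and $(1,Ts)$. The only cycle has product $Ts$, up to inversion, so the system is not separable. By Theorem 2, no model admits a linear execution or sampling map with $\varepsilon<1/4$. Here $\Pi(s)=s(s-1/T)$, so Theorem 3 provides an equivalent model, with nonlinear maps, for every $\tau\le T/2$.

## VIII. Conclusion

We showed that, for small sampling times, every controllable linear system with finitely many outputs has a linear discrete-time model that preserves output bounds in both directions. On bounded trajectories, global bounds are preserved exactly and timed bounds up to an exponentially small error. The correspondence can be linear precisely for separable systems, where pole-zero matching removes the error altogether.

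We have not determined whether nonseparable systems admit exact equivalence over a finite window through nonlinear maps. Our synthesis results also assume a start from rest and no disturbances.
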